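# Martingale model risk at high trading frequency: sharp rates and optimal hedges for the classical Wasserstein distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the first-order model risk of an optimally hedged option grows with the number $N$ of trading dates. Deviations are measured by the classical (non-adapted) quadratic Wasserstein distance between price increments. There is one asset, and the payoff is a smooth function of finitely many fixings. The adapted sensitivity is always bounded in $N$. The classical one has a finite limit in the Bachelier model. In the Black–Scholes model, and in smooth local volatility models with non-degenerate skew, it equals $(\mathbf c+o(1))N^{1/4}$. The constant $\mathbf c$ is explicit, is positive unless the payoff is a semi-static portfolio, and is not reduced by static hedging with all Vanilla options at all dates. In every incomplete Itô model, the order is $N^{1/2}$ for some payoffs. For stochastic volatility models whose factors can be recovered from the volatility path, we compute the constant and the limiting hedge. Under imperfect correlation, this hedge is a resolvent interpolation between the Delta and the minimum variance Delta.

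**MSC2020.** 49Q22, 91G20, 60H07.

**Keywords.** Distributionally robust optimization, model risk, semi-static hedging, local volatility, stochastic volatility.

## 1 Introduction

Pricing models are usually written in continuous time, and hedges are rebalanced many times before maturity. A measure of model risk defined in discrete time can therefore be interpreted only once we know how it depends on the number of trading dates.

**Model risk through Wasserstein sensitivities.** Bartl, Drapeau, Obłój & Wiesel [3] showed that the worst-case value over a Wasserstein ball has a derivative at radius zero, given by the norm of a gradient. Bartl & Wiesel [4] obtained the analogue for the adapted Wasserstein distance. Sauldubois & Touzi [15] added hedging instruments. With two dates, and under regularity conditions, they identified the sensitivity over martingale models as the smallest gradient norm of a hedged position. They argued that deviations should not be required to be causal with respect to the model under scrutiny, and they found numerically that the classical sensitivity is markedly larger than the adapted one.

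For the adapted distance, much more is known. Sauldubois treats two prescribed marginals [13] and higher-order martingale expansions [14]. Jiang & Obłój [11] allow any number of dates, and obtain a finite continuous-time sensitivity around Brownian motion. We know of no corresponding high-frequency result for the classical distance.

**Our contribution: three rates of growth.** We sample a continuous martingale at $N$ dates, and use the transport cost $\sum_k|\Delta_kx-\Delta_kx'|^2$ of [11], the discrete form of the quadratic variation cost of [2]. (In [15] the cost is on price levels, which is equivalent for fixed $N$ only.) For a smooth payoff with finitely many fixings, the adapted sensitivity is then bounded in $N$. The classical sensitivity $\Lambda_N$ behaves as follows.

| Reference model | Order of $\Lambda_N$ | Statement |
|---|---|---|
| Bachelier | $1$ | Proposition 3.3 |
| Black–Scholes, or smooth local volatility with non-degenerate skew | $N^{1/4}$, unless the payoff is semi-static | Theorem 3.5 |
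| Incomplete Itô model | $N^{1/2}$, for some payoffs | Theorems 3.7 and 3.9 |

In each case we obtain the limit of the rescaled sensitivity and of the optimal hedge.

The exponents have a simple origin. Adding a smooth function of size $\varepsilon$ to the price path costs only about $\varepsilon N^{-1/2}$. An adapted shift of this kind is a drift, which the martingale constraint forbids. An anticipating shift may be compatible with the constraint. In a local volatility model, however, the hedger can detect a shift by comparing the price with its realized variance, with precision $N^{-1/4}$. What remains is $N^{1/2}\cdot N^{-1/4}$. This precision, and the exponential weights that achieve it, are familiar from spot volatility estimation (Foster & Nelson [9]). The main work is to turn such an estimator into a hedge and to construct a perturbation with the same constant.

**Practical aspects.** The gap observed in [15] becomes unbounded as the grid is refined, already in the Black–Scholes model. Calibrating the competing models to all Vanilla prices does not close it. Moreover, the optimal hedge in a complete market need not approach the replicating strategy.

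All results concern one asset, the exponent $2$, and expectations of smooth payoffs. In the local volatility case the radius tends to zero before $N$ tends to infinity. For stochastic volatility with imperfect correlation, we also prove an expansion that is uniform over radii $r\ll N^{-1/2}$.

## 2 Notations and Definitions

The reference model is an Itô martingale
$$X_t=x_0+\int_0^t\sigma_s\,dZ_s,\quad t\in[0,1],\qquad \sigma>0,\quad \mathbb E\int_0^1\sigma_s^2ds<\infty,$$
where $Z$ is a Brownian motion. We write $(\mathcal F_t)$ for the usual augmentation of the filtration of $X$. The model is *incomplete* if some square-integrable $(\mathcal F_t)$-martingale, null at $0$ and not identically zero, is strongly orthogonal to $X$.

Fix rational dates $0=T_0<T_1<\dots<T_n=1$. The payoff is $F=f(X_{T_1},\dots,X_{T_n})$, where $f$ is smooth with bounded derivatives of every order $\ge1$. Its partial derivatives $f_i,f_{ii'},\dots$ are evaluated at the fixings. Set
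$$\xi_s:=\sum_{i:\,T_i\ge s}f_i,\qquad a_s:=\mathbb E[\xi_s|\mathcal F_s].$$
Thus $a_s$ is the expected effect of translating the path after time $s$. The Kunita–Watanabe decomposition of $\xi_s$ on $[s,1]$ reads
$$\xi_s=a_s+\int_s^1\gamma_{s,t}\,dX_t+R_s,\tag{2.1}$$
where $R_s$ is orthogonal to $\mathbb L^2(\mathcal F_s)$ and to stochastic integrals against $X$.

The integer $N$ is always such that every $NT_i$ is an integer. Let $\delta:=1/N$ and $t_k:=k\delta$. Let $\mu$ be the law of $(X_{t_1},\dots,X_{t_N})$, with marginals $\mu_k$, and let $\mathbb E_k:=\mathbb E[\,\cdot\,|X_{t_1},\dots,X_{t_k}]$. Functions on $\mathbb R^N$ are identified with random variables. For $x\in\mathbb R^N$, put $\Delta_kx:=x_k-x_{k-1}$. We differentiate with respect to increments:
$$\partial_k:=\sum_{i\ge k}\frac{\partial}{\partial x_i},\qquad \nabla:=(\partial_1,\dots,\partial_N).$$
In particular $\partial_kF=\xi_s$ for $s\in(t_{k-1},t_k]$. The distance is
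$$\mathbb W_N(\mu,\mu')^2:=\inf\ \mathbb E\sum_{k=1}^N|\Delta_kX-\Delta_kX'|^2,$$
where the infimum is over all couplings of $\mu$ and $\mu'$.

The dynamic and the semi-static hedges are
$$\mathfrak H_{\rm M}:=\Big\{\sum_{j=1}^Nh_j(x_1,\dots,x_{j-1})\Delta_jx:\ h_j\in C_b^1\Big\},$$
$$\mathfrak H_{\rm ss}:=\mathfrak H_{\rm M}+\Big\{\sum_{j=1}^N\big(\varphi_j(x_j)-\mu_j(\varphi_j)\big):\ \varphi_j\in C^1_b\Big\}.$$
Following [15], we associate with either class the upper and lower problems
$$\overline G_N^{\mathfrak H}(r):=\inf_{\mathfrak h\in\mathfrak H}\ \sup_{\mathbb W_N(\mu,\mu')\le r}\mu'(F-\mathfrak h),\qquad \underline G_N^{\mathfrak H}(r):=\sup_{\mathbb W_N(\mu,\mu')\le r}\ \inf_{\mathfrak h\in\mathfrak H}\mu'(F-\mathfrak h).$$
The lower problem is the highest price among martingale laws in the ball. For $\mathfrak H_{\rm ss}$, these laws must also have the $N$ marginals of $\mu$. Our objects of study are
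$$\Lambda_N:=\inf_{\mathfrak h\in\mathfrak H_{\rm M}}\|\nabla(F-\mathfrak h)\|_{\mathbb L^2(\mu)},\qquad \Lambda_N^{\rm ss}:=\inf_{\mathfrak h\in\mathfrak H_{\rm ss}}\|\nabla(F-\mathfrak h)\|_{\mathbb L^2(\mu)}.$$
Along minimizing sequences for $\Lambda_N$, the positions $h_j$ have a unique limit in $\mathbb L^2$ (Section 5.1). The *optimal hedge* $\hat h^N_t$ is this limit, for $t\in(t_{j-1},t_j]$.

For comparison, the adapted martingale sensitivity is given by [11, (1.5)]:
$$(\Lambda_N^{\rm ad})^2=\sum_k\mathbb E\big|(\mathbb E_k-\mathbb E_{k-1})\partial_kF\big|^2\le\sum_{i=1}^n{\rm Var}(\xi_{T_i}).\tag{2.2}$$

## 3 Main Results

### 3.1 A Fixed Number of Dates

We first check that $\Lambda_N$ and $\Lambda_N^{\rm ss}$ are the derivatives of the robust prices.

**Assumption 3.1.** For $I=\mathbb R$ or $I=(0,\infty)$:

(i) $\mu$ is carried by $I^N$ and has a continuous positive density $q$ there;

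(ii) for $j\ge2$, the law of $(X_{t_1},\dots,X_{t_{j-1}})$ under $(1+(\Delta_jX)^2)\,\mathbb P$ has a locally bounded density on $I^{j-1}$;

(iii) if $I=(0,\infty)$, then $\Delta_jX/X_{t_k}\in\mathbb L^2$ for $k<j$.

**Proposition 3.2.** *Under Assumption 3.1, both $\overline G_N^{\mathfrak H_{\rm M}}$ and $\underline G_N^{\mathfrak H_{\rm M}}$ have derivative $\Lambda_N$ at the origin. If $\mu$ is also Markov, the same holds for $\mathfrak H_{\rm ss}$ and $\Lambda_N^{\rm ss}$.*

### 3.2 Constant Volatility

Write $\nabla_s:=\sum_{i:T_i\ge s}\partial/\partial y_i$, acting on $f(y_1,\dots,y_n)$.

**Proposition 3.3.** *If $\sigma$ is constant, the optimal hedge is the Delta, and*
$$\Lambda_N^2\longrightarrow\sigma^2\int_0^1\mathbb E\big|\mathbb E[\nabla_t^2f|\mathcal F_t]\big|^2dt+\frac{\sigma^4}2\int_0^1\!\!\int_0^t\mathbb E\big|\mathbb E[\nabla_s\nabla_t^2f|\mathcal F_t]\big|^2ds\,dt.$$
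*The first term is the limit of $(\Lambda_N^{\rm ad})^2$.*

### 3.3 Local Volatility

**Assumption 3.4.** We have $\sigma_t=\sigma(X_t)$, and:

(i) $\sigma\in C^\infty(\mathbb R)$ has bounded derivatives of every order $\ge1$, the product $\sigma\sigma''$ is bounded, and $I:=\{\sigma>0\}$ is $\mathbb R$ or $(0,\infty)$ and contains $x_0$;

(ii) $\sigma'$ does not vanish on $I$, and $\sup_t\mathbb E|\sigma'(X_t)|^{-p}<\infty$ for all $p\ge1$.

This covers the Black–Scholes model $\sigma(x)=\nu x$, and also $\sigma(x)=\nu_0-\nu_1\tanh x$ with $\nu_0>\nu_1>0$.

Let $\sigma_t':=\sigma'(X_t)$, and let $J$ be the tangent process, $dJ_t=\sigma_t'J_t\,dZ_t$ with $J_0=1$. For $t\ge T_\alpha$, define
$$\kappa_t^\alpha:=\sum_{i:\,T_i>t}\mathbb E\Big[f_{\alpha i}\Big(\frac{J_{T_i}}{J_t}-1\Big)\Big|\mathcal F_t\Big],$$
and let $\mathbf c\ge0$ be given by
$$\mathbf c^2:=\sum_{\alpha=1}^{n-1}\mathbb E\int_{T_\alpha}^1(\kappa_t^\alpha)^2\,\frac{\sigma_t\,\sigma_{T_\alpha}}{2|\sigma'_{T_\alpha}|}\sqrt{\frac{2\sigma_t^2+\sigma_{T_\alpha}^2}{2\sigma_t^2+2\sigma_{T_\alpha}^2}}\ dt.\tag{3.1}$$
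We call $f$ *semi-static* if, on $I^n$, it has the form
$$\sum_i\varphi_i(y_i)+\sum_{i\ge2}h_i(y_1,\dots,y_{i-1})(y_i-y_{i-1}).$$

**Theorem 3.5.** *Let Assumption 3.4 hold. Then Proposition 3.2 applies to both classes of hedges for every $N$, and there is a constant $C$ such that:*

*(i) $N^{-1/4}\Lambda_N\to\mathbf c$.*

*(ii) $0\le\Lambda_N^2-(\Lambda_N^{\rm ss})^2\le C$. In particular $N^{-1/4}\Lambda_N^{\rm ss}\to\mathbf c$.*

*(iii) $\mathbf c=0$ if and only if $f$ is semi-static. In that case $\Lambda_N\le C$.*

*(iv) $\sup_t\|\hat h_t^N-a_t\|_{\mathbb L^2}\le CN^{-1/4}$.*

**Remark 3.6.** The replicating strategy is $\sum_{T_i\ge t}\mathbb E[f_iJ_{T_i}/J_t|\mathcal F_t]$, whereas $a_t$ has no tangent process. When the two differ, identity (5.1) below shows that using the replicating strategy on the grid leaves a sensitivity of order $N^{1/2}$. This is also the order without any hedge.

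### 3.4 Incomplete Markets and Stochastic Volatility

**Theorem 3.7.** *For every reference model as in Section 2, $\hat h^N$ converges in $\mathbb L^2(dt\otimes\mathbb P)$ to a process $\hat h$, and $N^{-1/2}\Lambda_N$ converges to a finite limit $\Lambda_\infty$ with*
$$\Lambda_\infty^2\ge\int_0^1\mathbb E[R_s^2]\,ds.$$
*If the model is incomplete, then $\Lambda_\infty>0$ for some payoff.*

The next condition makes both limits explicit.

**Assumption 3.8.** We have $Z=\rho\cdot W+\bar\rho B$, where $(W,B)$ is a Brownian motion in $\mathbb R^d\times\mathbb R$, $|\rho|\le1$ and $\bar\rho:=\sqrt{1-|\rho|^2}$. The process $\sigma$ is continuous and generates the same augmented filtration as $W$.

Examples are the volatility processes of the SABR and rough Bergomi models, and of the Heston model under the Feller condition. In all of them the price is taken in the arithmetic form $dX=\sigma\,dZ$.

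Let $\theta$ be the minimum variance Delta of Föllmer & Sondermann [8], that is, the Kunita–Watanabe integrand of $F$. For $|\rho|<1$, put $\bar\sigma:=\bar\rho\sigma$. Conditionally on $W$, let $\mathcal L$ be the weighted Ornstein–Uhlenbeck operator that multiplies the kernel $k(s_1,\dots,s_p)$ of a multiple Wiener integral against $B$ by $\sum_i\bar\sigma_{s_i}^{-2}$.

**Theorem 3.9.** *Let Assumption 3.8 hold.*

*(i) If $|\rho|=1$, then $\hat h=a$ and $\Lambda_\infty^2=\int_0^1\mathbb E[R_t^2]dt$.*

*(ii) If $|\rho|<1$, then*
$$\hat h_t=\theta_t+(1+\sigma_t^2\mathcal L)^{-1}(a_t-\theta_t),\qquad \Lambda_\infty^2=\int_0^1\mathbb E\big[R_t^2+(a_t-\theta_t)(a_t-\hat h_t)\big]dt.$$

*(iii) If $|\rho|<1$, then as $N\to\infty$ and $r\sqrt N\to0$, both $\overline G_N^{\mathfrak H_{\rm M}}(r)$ and $\underline G_N^{\mathfrak H_{\rm M}}(r)$ equal*
$$\mathbb E[F]+(\Lambda_\infty+o(1))\,r\sqrt N.$$

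**Remark 3.10.** If $|\rho|<1$ and $\Lambda_\infty>0$, then (iii) and monotonicity in $r$ give
$$\inf_{r>0}\ \liminf_{N\to\infty}\underline G_N^{\mathfrak H_{\rm M}}(r)>\mathbb E[F].$$
In the high-frequency limit, the robust price is therefore discontinuous at radius zero.

## 4 Examples for Specific Payoffs

### 4.1 Forward-Start Options

Let $F=\varphi(X_1-X_T)$ with $0<T<1$ and $\varphi$ not affine, a smooth version of the option used in the numerical study of [15]. In the Bachelier model,
$$\Lambda_N^2\to\int_T^1\Big(\sigma^2\,\mathbb E\big|\mathbb E[\varphi''|\mathcal F_t]\big|^2+\frac{\sigma^4}2(t-T)\,\mathbb E\big|\mathbb E[\varphi'''|\mathcal F_t]\big|^2\Big)dt.$$
In the Black–Scholes model with volatility $\nu$,
$$\frac{\Lambda_N^2}{\sqrt N}\to\frac\nu2\,\mathbb E\int_T^1\mathbb E\Big[\varphi''\cdot\Big(\frac{X_1}{X_t}-1\Big)\Big|\mathcal F_t\Big]^2X_tX_T\sqrt{\frac{2X_t^2+X_T^2}{2X_t^2+2X_T^2}}\,dt.$$
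This limit is positive, since $f_{122}=-\varphi'''$ does not vanish identically. The two benchmark models of [15] thus have different rates.

### 4.2 Vanilla Options under Stochastic Volatility

Let $F=\varphi(X_1)$ and $d\sigma_t=b(\sigma_t)dt+\nu(\sigma_t)dW_t$, under Assumption 3.8 with $\rho=0$. Suppose that the price $V(t,x,\sigma)$ is smooth. Then $\hat h=a=\theta=\partial_xV$, and
$$\Lambda_\infty^2=\int_0^1t\ \mathbb E\big|\nu(\sigma_t)\,\partial^2_{x\sigma}V(t,X_t,\sigma_t)\big|^2dt.$$
The leading term of the model risk is a weighted norm of the Vanna.

## 5 Proofs

### 5.1 Two preliminary lemmas

Let $\phi\in C^1(\mathbb R^N)$ have bounded gradient. Put $v_j:=\mathbb E_{j-1}(\Delta_jX)^2$ and
$$a_j^N:=\mathbb E_{j-1}\partial_j\phi,\qquad \gamma^N_{k,j}:=\frac{\mathbb E_{j-1}[\partial_k\phi\,\Delta_jX]}{v_j}\ \ (k<j),\qquad R_k^N:=\partial_k\phi-a_k^N-\sum_{j>k}\gamma^N_{k,j}\Delta_jX.$$

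**Lemma 5.1.** *For $\mathfrak h=\sum_jh_j\Delta_jx\in\mathfrak H_{\rm M}$,*
$$\|\nabla(\phi-\mathfrak h)\|^2_{\mathbb L^2(\mu)}=\sum_k\mathbb E(R_k^N)^2+\sum_j\mathbb E\Big[(a_j^N-h_j)^2+v_j\sum_{k<j}(\gamma^N_{k,j}-\partial_kh_j)^2\Big].\tag{5.1}$$

**Proof.** We have $\partial_k\mathfrak h=h_k+\sum_{j>k}\partial_kh_j\,\Delta_jX$. Hence $\partial_k(\phi-\mathfrak h)$ is the sum of $R_k^N$, of $a_k^N-h_k$, and of the terms $(\gamma^N_{k,j}-\partial_kh_j)\Delta_jX$ for $j>k$. These variables are mutually orthogonal. $\square$

Write $\mathcal R_N(\phi)$ for the first sum in (5.1). Write $e_j(\phi)$ for the infimum over $h_j$ of the $j$-th term of the second sum, and set $\mathcal A_N:=\sum_je_j$. Then $\mathcal R_N^{1/2}$ and $\mathcal A_N^{1/2}$ are seminorms, and
$$\Lambda_N^2=\mathcal R_N(F)+\mathcal A_N(F).$$
Each $e_j$ is the squared distance to a subspace of a Hilbert space. Minimizing sequences therefore converge, and $\mathbb E(\hat h^N_{t_j}-a_j^N)^2\le e_j(F)$.

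**Lemma 5.2.** *Let $\pi$ be a bounded random variable and let $U\in\mathbb L^2(\mathbb P;\mathbb R^N)$. Suppose that $\mathbb E[\phi\pi]=\mathbb E[\nabla\phi\cdot U]$ for all $\phi\in C^1$ with bounded gradient. For $0<\varepsilon<1/\|\pi\|_\infty$, let $\mu^\varepsilon$ be the law of the sampled path under $(1+\varepsilon\pi)\mathbb P$. Then*
$$\mathbb W_N(\mu,\mu^\varepsilon)\le\frac{\varepsilon\|U\|_{\mathbb L^2}}{\sqrt{1-\varepsilon\|\pi\|_\infty}},\qquad \mu^\varepsilon(F)=\mu(F)+\varepsilon\,\mathbb E[\nabla F\cdot U].$$

**Proof.** In increment coordinates, $(\mu^s)_{s\le\varepsilon}$ solves the continuity equation with velocity $\mathbb E_NU/(1+s\,\mathbb E_N\pi)$. The distance is at most the time integral of the $\mathbb L^2(\mu^s)$-norm of this velocity [1, Theorem 8.3.1]. The second claim is the hypothesis with $\phi=F$. $\square$

### 5.2 The sensitivity for a fixed number of dates

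**Proof of Proposition 3.2.** Let $\mathfrak H$ be either class.

**Step 1.** We reduce the statement to a density property. For fixed $\mathfrak h$, the gradient of $F-\mathfrak h$ is continuous with linear growth. By Taylor's formula and the Cauchy–Schwarz inequality, as in [3],
$$\underline G^{\mathfrak H}_N(r)\le\overline G^{\mathfrak H}_N(r)\le\mu(F)+r\|\nabla(F-\mathfrak h)\|_{\mathbb L^2(\mu)}+o(r).$$

Let $\mathcal T$ be the space of fields $\mathbf j/q$, where $\mathbf j\in C_c^\infty(I^N;\mathbb R^N)$ satisfies $\int\mathbf j\cdot\nabla\mathfrak h\,dx=0$ for all $\mathfrak h\in\mathfrak H$. Apply Lemma 5.2 with $U=\mathbf j/q$ and $\pi=-(\nabla\cdot\mathbf j)/q$. The laws $\mu^\varepsilon$ annihilate $\mathfrak H$. So the lower derivative of $\underline G_N^{\mathfrak H}$ at $0$ is at least the distance from $\nabla F$ to $\mathcal T^\perp$ in $\mathbb L^2(\mu)$. It remains to show that $\mathcal T^\perp$ lies in the closure of $\nabla\mathfrak H$.

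**Step 2.** We describe $\mathcal T^\perp$. An element of this space annihilates all divergence-free test fields, so it equals $\nabla\phi$ for some $\phi\in H^1_{\rm loc}(I^N)$. Every test function that annihilates $\mathbb R+\mathfrak H$ has zero integral. It is thus the divergence of a field $\mathbf j$ as above, and it annihilates $\phi$. By the Hahn–Banach theorem, $\phi$ lies in the distributional closure of $\mathbb R+\mathfrak H$. We claim that
$$\phi={\rm const}+\sum_j\varphi_j(x_j)+\sum_jh_j\Delta_jx,\qquad \varphi_j,h_j\in H^1_{\rm loc},$$
with all $\varphi_j=0$ if $\mathfrak H=\mathfrak H_{\rm M}$.

This is clear for $N=1$. For $N\ge2$, in the semi-static case, let $\varphi_N$ be the average of $\phi$ over $(x_1,\dots,x_{N-1})$ against a fixed test function of integral one. In the other case let $\varphi_N=0$. If $\phi\in\mathbb R+\mathfrak H$, then $\phi-\varphi_N=h_N\Delta_Nx+\tilde\phi$, where $\tilde\phi$ belongs to the class $\mathbb R+\mathfrak H$ with $N-1$ dates. The coefficients of an affine function of $x_N$ are recovered by integration against two fixed test functions. So $\varphi_N$, $h_N$ and $\tilde\phi$ are given by linear maps of $\phi$ that are continuous for distributions and preserve $H^1_{\rm loc}$. The decomposition passes to the closure, and the claim follows by induction.

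**Step 3.** We approximate $\phi$. In the Markov case, let $P_j$ be the transition kernel from $t_{j-1}$ to $t_j$. Set $w_N:=\varphi_N'$ and $w_{j-1}:=\varphi_{j-1}'+P_jw_j$. For $\mathfrak H_{\rm M}$, set all $w_j=0$. Backward induction on $j$ gives, for $k\le j$,
$$\mathbb E_j\partial_k\phi=\sum_{k\le i<j}\varphi_i'(X_{t_i})+w_j(X_{t_j})+h_k+\sum_{k<i\le j}\partial_kh_i\,\Delta_iX.$$
At each stage, the case $k=j$ shows that $L_j:=w_j(X_{t_j})+h_j\in\mathbb L^2$, so that $P_jw_j$ is well defined. The martingale difference expansion of $\partial_k\phi$ is therefore
$$\partial_k\phi=L_k+\sum_{j>k}\big(L_j-\mathbb E_{j-1}L_j+\partial_kh_j\,\Delta_jX\big).$$
In particular $\partial_kh_j\,\Delta_jX\in\mathbb L^2$.

Truncate all $w_j$ and $h_j$ at $\pm M$, and recover the $\varphi_j'$ from the recursion. This increases neither $|L_j|$ nor $|\nabla h_j|$. By dominated convergence, the resulting gradients tend to $\nabla\phi$ as $M\to\infty$. We may thus assume that all $\varphi_j'$ and $h_j$ are bounded.

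Approximate $\varphi_j'$ in $\mathbb L^2(\mu_j)$ by test functions. Multiply $h_j$ by $\prod_{k<j}\chi_M(x_k)$, where the cutoffs $\chi_M\in C_c^\infty(I;[0,1])$ tend to $1$. We take $|\chi_M'|\le1/M$ if $I=\mathbb R$, and $|\chi_M'(x)|\le1/(Mx)$ otherwise, in which case Assumption 3.1 (iii) controls the error. Finally, mollify, using Assumption 3.1 (ii). $\square$

Step 3 also shows that, under Assumption 3.1, $e_j$ is unchanged if $h_j$ ranges over all $C^1$ functions on $I^{j-1}$ for which the $j$-th term of (5.1) is finite.

### 5.3 The Bachelier model

**Proof of Proposition 3.3.** Gaussian integration by parts gives $\gamma^N_{k,j}=\mathbb E_{j-1}\partial_j\partial_kF=\partial_ka_j^N$. So $\mathcal A_N(F)=0$, and the Delta $a_j^N$ is optimal.

Expand $\mathbb E_j\partial_kF$ in Hermite polynomials of $\Delta_jX$. The $j$-th martingale difference of $R_k^N$ consists of the degrees $\ge1$ if $j=k$, and of the degrees $\ge2$ if $j>k$. Its variance is, respectively,
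$$\sigma^2\delta\,\mathbb E|\mathbb E_{k-1}\partial_k^2F|^2+O(\delta^2)\qquad\text{and}\qquad\tfrac12\sigma^4\delta^2\,\mathbb E|\mathbb E_{j-1}\partial_k\partial_j^2F|^2+O(\delta^3).$$
Summing gives Riemann sums for the two integrals. The terms with $j=k$ add up to $(\Lambda_N^{\rm ad})^2$. $\square$

### 5.4 The sharp constant under local volatility

Let $\ell:=N^{-1/2}$ and $z_k:=\Delta_kZ/\ell$. Here $O(\varepsilon)$ denotes a variable whose $\mathbb L^p$-norm is at most $C_p\varepsilon$ for every finite $p$, uniformly in $N$ and in the time indices.

By Itô's formula, $\log\sigma_t$ has bounded drift and diffusion coefficients, so $X$ stays in $I$. The process
$$g_t:=\frac{\sigma_t}{J_t}=\sigma_0\exp\Big(\frac12\int_0^t(\sigma\sigma'')(X_s)ds\Big)$$
is Lipschitz, and bounded away from $0$ and $\infty$. The variables $\sigma_t^{\pm1}$, $J_t^{\pm1}$ and $1/\sigma_t'$ are $O(1)$. The increments of $\sigma_t$, $\sigma'_t$ and $J_t$ over a time $s$ are $O(s^{1/2})$. Moreover,
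$$\Delta_kX=\ell\sigma_{t_{k-1}}z_k+O(\delta),\qquad \Delta_kJ=\ell\sigma'_{t_{k-1}}J_{t_{k-1}}z_k+O(\delta),\qquad e^{-C\delta}\le\frac{v_k}{\delta\sigma^2_{t_{k-1}}}\le e^{C\delta}.$$
The transition densities of $X$ are continuous and positive on $I\times I$ [10, §4.11]. If $I=(0,\infty)$, then $1/x\le C/\sigma(x)$. Hence Assumption 3.1 holds.

**Proof of Theorem 3.5 (i) and (iv).**

**Step 1.** We reduce $e_j:=e_j(F)$ to the approximation of a step function by a gradient. Put $t:=t_{j-1}$, let $T_m\le t<T_{m+1}$, and set $Y:=(X_{T_1},\dots,X_{T_m},X_t)$. For $s\in[T_m,T_{m+1}]$, write
$$\mathbb E[f_i|\mathcal F_s]=u_i(s,X_{T_1},\dots,X_{T_m},X_s).$$
The functions $u_i(s,y,x)$ solve $\partial_su+\frac12\sigma^2\partial_x^2u=0$ and have bounded derivatives of all orders in $(y,x)$. The integrand of $\partial_kF$ against $dX$ is $\sum_{T_i\ge t_k}\partial_xu_i$. On each grid cell it differs from its initial value by $O(\ell)$. Hence $\mathbb E(R_k^N)^2\le C\delta$, so that
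$$\mathcal R_N(F)\le C,\tag{5.2}$$
and $\gamma^N_{k,j}=\sum_{T_i\ge t_k}\partial_xu_i(t,Y)+O(\ell)$.

We also have $a_j^N=\sum_{i>m}u_i(t,Y)$. Differentiating under the expectation gives
$$\kappa_t^\alpha=\Big(\partial_xu_\alpha-\sum_{i>m}\partial_{y_\alpha}u_i\Big)(t,Y),\qquad\alpha\le m.\tag{5.3}$$
Let $\mathbf 1_S:=(1_{\{t_k\le S\}})_{k<j}$, which is the gradient of $X_S$ for a grid date $S\le t$. Then
$$\gamma^N_{k,j}-\partial_ka_j^N=K_k+O(\ell),\qquad K:=\sum_{\alpha\le m}\kappa_t^\alpha\,\mathbf 1_{T_\alpha}.$$

For a random vector $b=(b_k)_{k<j}$, put $|b|_\delta^2:=\delta\sum_kb_k^2$, and define a seminorm $\mathsf D$ by
$$\mathsf D(b)^2:=\inf_\phi\ \mathbb E\big[\phi^2+\sigma_t^2\,|b-\nabla\phi|_\delta^2\big].$$
Here $\phi$ is a function of $X_{t_1},\dots,X_{t_{j-1}}$. By Section 5.2, it may be taken either in $C_b^1$ or in $C^1(I^{j-1})$. Substituting $h_j=a_j^N+\phi$ gives
$$\sqrt{e_j}=\mathsf D(K)+O(\ell).\tag{5.4}$$

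**Step 2.** We construct a small random variable whose gradient is close to $\mathbf 1_S$. Let $S\in[T_1,t]$ be a grid date, and let $\lambda\in\{\ell,\ell^{1/2}\}$. For a function $\psi$ on $\mathbb R$, write $\psi_k:=\psi((t_k-S)/\lambda)$. Take $\psi\in C_c^\infty(-L,L)$ such that $\psi_k=0$ unless $1\le k<j$, and let $\Psi(s):=\int_s^\infty\psi$. We call $\{k:|t_k-S|\le L\lambda\}$ the *window*. Define
$$\chi^S(\psi):=-\frac{\sigma_S}{2\sigma'_S}\,\frac\delta\lambda\sum_i\psi_i(\zeta_i^2-1),\qquad\zeta_i:=\frac{\Delta_iX}{\ell\,\sigma(X_{t_{i-1}})}=z_i+O(\ell).$$
Then $\chi^S(\psi)=O((\delta/\lambda)^{1/2})$. Direct differentiation gives
$$\partial_k\chi^S(\psi)=\frac{\sigma_S}{\sigma_S'}\Big(\frac\delta\lambda\sum_{i>k}\psi_i\zeta_i^2\frac{\sigma'_{t_{i-1}}}{\sigma_{t_{i-1}}}-\frac\ell\lambda\frac{\psi_k\zeta_k}{\sigma_{t_{k-1}}}\Big)-1_{\{t_k\le S\}}\Big(\frac\sigma{2\sigma'}\Big)'(X_S)\,\frac\delta\lambda\sum_i\psi_i(\zeta_i^2-1).$$
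Freeze the coefficients at time $S$, and use $\delta/\lambda\le\lambda$. We obtain
$$\partial_k\chi^S(\psi)=\Psi_k-\frac\ell\lambda\frac{\psi_kz_k}{\sigma_S'}+\epsilon_k,\qquad\epsilon_k=O(\lambda^{1/2}).\tag{5.5}$$
To the right of the window, $\epsilon_k=0$. To the left, $\epsilon_k$ is a single variable $\epsilon$ that does not depend on $k$. A second differentiation shows that $\partial_k\epsilon=O(1)$ for every $k$.

Fix $\psi^0\in C_c^\infty(-1,0)$ with integral one. By (5.5), $|\mathbf 1_S-\nabla\chi^S(\psi^0)|_\delta=O(\lambda^{1/2})$. Let $G$ be a $C^1$ function of $X_{t_1},\dots,X_{t_{j-1}}$ with $G=O(\varepsilon)$, $\varepsilon\le1$, and $\partial_kG=O(1)$. The choice $\phi=G\chi^S(\psi^0)$ gives
$$\mathsf D(G\mathbf 1_S)\le C\big(\varepsilon\lambda^{1/2}+(\delta/\lambda)^{1/2}\big).$$
With $G=\kappa_t^\alpha$ and $\lambda=\ell$, this yields
$$e_j\le C\ell\quad\text{for all }j.\tag{5.6}$$
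Since $a_s-a_j^N=O(\ell)$ on $(t_{j-1},t_j]$, assertion (iv) follows. With the wider window $\lambda=\ell^{1/2}$, we get
$$\mathsf D(G\mathbf 1_S)\le C\ell^{3/4}\quad\text{whenever }G=O(\ell^{1/2})\text{ and }\partial_kG=O(1).\tag{5.7}$$

**Step 3.** We prepare the passage to the limit. From now on $\lambda=\ell$, the windows are centred at $T_1,\dots,T_m$, and $t=t_{j-1}$ converges to a point of $(T_m,T_{m+1})$. In limiting expressions we still call this point $t$. For large $N$, the windows are disjoint and end before $t$.

A *random profile* is a finite sum of products $\vartheta(Y)\psi(s)$, with $\vartheta\in C_c^\infty(I^{m+1})$ and $\psi\in C_c^\infty(\mathbb R)$. Constructions that are linear in a profile are extended to such sums by linearity. A profile with superscript $\alpha$ is sampled around $T_\alpha$. We need two facts.

(a) *Averaging.* For deterministic profiles, let
$$M_N:=\ell^{1/2}\sum_{\alpha,k}\big(\omega_k^\alpha z_k+\eta_k^\alpha(z_k^2-1)\big).$$
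If $G_N\to G$ in $\mathbb L^2(\mathcal F_1)$, then
$$\mathbb E[G_NM_N^2]\to\mathbb E[G]\sum_\alpha\int\big((\omega^\alpha)^2+2(\eta^\alpha)^2\big).$$
Indeed, $M_N$ is bounded in $\mathbb L^4$ and independent of the increments of $Z$ outside the windows. The conditional expectation of $G$ given these increments tends to $G$ in $\mathbb L^2$. By polarization, the formula extends to profiles with random coefficients.

(b) *Pointwise optimization.* We shall minimize expectations of convex functionals of a profile, or maximize concave ones. Their coefficients and optimal values are continuous in $Y$, and their value at the zero profile is integrable. In this situation the optimum over random profiles is the expectation of the pointwise optimum. To see this, cover a large compact set of values of $Y$ by finitely many open sets, on each of which one profile is nearly optimal. Then use a partition of unity and convexity.

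For a fixing $T=T_\alpha$, abbreviate $\kappa=\kappa_t^\alpha$ and set
$$\mathsf P:=\frac{\sigma_t^2\sigma_T^2}{\sigma_t^2+\sigma_T^2},\qquad\mathsf Q:=\frac{2\sigma_t^2+\sigma_T^2}{2(\sigma_T')^2}.$$
The next two steps prove that
$$\ell^{-1}\mathsf D(K)^2\longrightarrow\frac12\sum_{\alpha\le m}\mathbb E\big[\kappa^2\sqrt{\mathsf P\mathsf Q}\big].\tag{5.8}$$

**Step 4.** We prove the upper bound in (5.8). Let $\omega^\alpha$ and $\tilde\Psi^\alpha$ be random profiles. Put $\Psi^\alpha:=\kappa_t^\alpha\Psi^0+\tilde\Psi^\alpha$, where $\Psi^0(s)=\int_s^\infty\psi^0$, and put $\psi^\alpha:=-(\Psi^\alpha)'$. We test $\mathsf D(K)$ with
$$\phi:=\sum_{\alpha\le m}\Big(\chi^{T_\alpha}(\psi^\alpha)+\sum_k\omega_k^\alpha\Delta_kX\Big).$$
By (5.5), $K-\nabla\phi=\sum_\alpha b^\alpha+b'$, where
$$b_k^\alpha:=\kappa_t^\alpha1_{\{t_k\le T_\alpha\}}-\Psi_k^\alpha-\omega_k^\alpha+\psi_k^\alpha z_k/\sigma'_{T_\alpha}$$
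is supported in the window around $T_\alpha$. The remainder $b'$ is a finite sum of terms of two kinds.

- Terms $G\mathbf 1_S$ as in (5.7), with $S\in\{T_1,\dots,T_m,t\}$. They come from differentiating the coefficients $\vartheta(Y)$ and $\kappa_t^\alpha$, and from the variables $\epsilon$.
- Vectors supported in a window, with entries $O(\ell^{1/2})$. Their norm $|\cdot|_\delta$ is $O(\ell)$.

Thus $\mathsf D(b')\le C\ell^{3/4}$, and
$$\mathsf D(K)\le\mathbb E\Big[\phi^2+\sigma_t^2\sum_\alpha|b^\alpha|_\delta^2\Big]^{1/2}+C\ell^{3/4}.$$
Furthermore,
$$\ell^{-1/2}\phi=\ell^{1/2}\sum_{\alpha,k}\sigma_{T_\alpha}\Big(\omega_k^\alpha z_k-\frac{\psi_k^\alpha}{2\sigma'_{T_\alpha}}(z_k^2-1)\Big)+O(\ell^{1/2}).$$
Apply (a) to $\phi$, and the law of large numbers to $\ell^{-1}|b^\alpha|_\delta^2=\ell\sum_k(b_k^\alpha)^2$. Dropping the superscript $\alpha$, we get
$$\limsup\ell^{-1}\mathsf D(K)^2\le\sum_\alpha\mathbb E\int_{\mathbb R}\Big(\sigma_t^2(\kappa1_{\{s\le0\}}-\Psi-\omega)^2+\sigma_T^2\omega^2+\mathsf Q(\Psi')^2\Big)ds.$$
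Minimizing over $\omega\in L^2(\mathbb R)$ leaves $\int\mathsf P(\kappa1_{\{s\le0\}}-\Psi)^2+\mathsf Q(\Psi')^2$, with $\Psi\in\kappa\Psi^0+H^1(\mathbb R)$. Given $\Psi(0)$, the optimal $\Psi$ is exponential on each half-line, and the value is
$$\sqrt{\mathsf P\mathsf Q}\,\big(\Psi(0)^2+(\kappa-\Psi(0))^2\big).$$
The minimum is $\frac12\kappa^2\sqrt{\mathsf P\mathsf Q}$. We conclude by (b).

**Step 5.** We prove the lower bound in (5.8), by integration by parts on Wiener space [12, §1.3]. First take deterministic profiles $\beta,\eta$ around a fixing $T$, and let $\tau$ be the right endpoint of their window. Define a process $w$, together with $A_s:=\int_0^sg_uw_u\,du$, by
$$w_s:=\ell^{-1}(\beta_k'+\eta_kz_k)\ \text{ on the cells }(t_{k-1},t_k]\text{ of the window},\qquad w_s:=-\frac{A_\tau}{\ell g_s}\ \text{ on }(\tau,\tau+\ell],$$
and $w_s:=0$ elsewhere. The Malliavin derivative of $X_s$ in the direction $w$ is $U_s:=J_sA_s$. The second piece of $w$ ensures that $U$ vanishes after $\tau+\ell$.

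Since $g$ is Lipschitz, in the window we have
$$\Delta_kA=\ell g_T(\beta_k'+\eta_kz_k)+O(\ell^2),\qquad A_{t_k}=g_T\beta_k+O(\ell^{1/2}).$$
In particular $A_\tau=O(\ell^{1/2})$ and $U_T=\sigma_T\beta(0)+O(\ell^{1/2})$. The identity $\Delta_kU=J_{t_k}\Delta_kA+A_{t_{k-1}}\Delta_kJ$ then gives
$$\Delta_kU=\ell\sigma_T\big(\beta_k'+(\eta_k+\sigma_T'\beta_k)z_k\big)+O(\ell^{3/2}),$$
and $\Delta_kU$ vanishes outside $O(1/\ell)$ cells. The Skorokhod integral of $w$ is
$$\mathcal S=\sum_k\big(\beta_k'z_k+\eta_k(z_k^2-1)\big)+O(1),$$
where the last term is the Itô integral over $(\tau,\tau+\ell]$.

Multiplying $w$ by $\vartheta(Y)$ replaces $U$ by $\vartheta(Y)U$, and $\mathcal S$ by $\vartheta(Y)\mathcal S+O(1)$. So these formulas extend to random profiles. We sum them over the fixings $T_1,\dots,T_m$.

For $\phi\in C_b^1$, duality gives $\mathbb E\sum_k\partial_k\phi\,\Delta_kU=\mathbb E[\phi\mathcal S]$. Also $\sum_kK_k\Delta_kU=\sum_\alpha\kappa_t^\alpha U_{T_\alpha}$. Therefore
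$$\begin{aligned}2\ell\,\mathbb E\sum_\alpha\kappa_t^\alpha U_{T_\alpha}&=2\ell\,\mathbb E\Big[\sum_k(K_k-\partial_k\phi)\Delta_kU+\phi\mathcal S\Big]\\&\le\mathbb E\big[\phi^2+\sigma_t^2|K-\nabla\phi|_\delta^2\big]+\mathbb E\Big[\sigma_t^{-2}\sum_k(\Delta_kU)^2+\ell^2\mathcal S^2\Big].\end{aligned}$$
Take the infimum over $\phi$ and divide by $\ell$. By (a) and the law of large numbers, $\liminf\ell^{-1}\mathsf D(K)^2$ is at least
$$\sum_\alpha\mathbb E\Big[2\kappa\sigma_T\beta(0)-\int_{\mathbb R}\Big(\frac{\sigma_T^2}{\sigma_t^2}\big((\beta')^2+(\eta+\sigma_T'\beta)^2\big)+(\beta')^2+2\eta^2\Big)ds\Big].$$
Optimizing over $\eta$ turns the integral into $\sigma_T^2\int\big((\beta')^2/\mathsf P+\beta^2/\mathsf Q\big)$. Given $\beta(0)$, its minimum is $2\sigma_T^2\beta(0)^2/\sqrt{\mathsf P\mathsf Q}$. Maximizing over $\beta(0)$ gives $\frac12\kappa^2\sqrt{\mathsf P\mathsf Q}$. By (b), this proves (5.8).

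**Step 6.** We have $N^{-1/2}\mathcal A_N(F)=\delta\sum_je_j/\ell$. By (5.4), (5.6), (5.8) and dominated convergence, this tends to $\mathbf c^2$. Together with (5.2), this proves (i). $\square$

### 5.5 Static hedging and positivity of the constant

**Proof of Theorem 3.5 (ii).** We claim that, uniformly over static portfolios $\Phi=\sum_j\varphi_j(x_j)$ with $\varphi_j\in C_b^1$,
$$\mathcal A_N(\Phi)\le C\delta\,\mathcal R_N(\Phi).\tag{5.9}$$
By density, assume that $\varphi_j'\in C_c^\infty$. Let $P$ be the transition kernel over a time $\delta$, and define $w_j$ as in Section 5.2. For the payoff $\Phi$, we have $a_j^N=Pw_j(X_{t_{j-1}})$. The coefficient $\gamma^N_{k,j}=:\gamma_j(X_{t_{j-1}})$ does not depend on $k$. For every $k<j$, the $j$-th martingale difference of $R_k^N$ is
$$r_j:=w_j(X_{t_j})-Pw_j(X_{t_{j-1}})-\gamma_j(X_{t_{j-1}})\Delta_jX.$$
Hence $\mathcal R_N(\Phi)\ge\sum_j(j-1)\mathbb E[r_j^2]$.

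Restart the diffusion at $x\in I$. The Bismut–Elworthy–Li formula [6] states that, for smooth $w$ with bounded derivative,
$$(Pw)'(x)=\mathbb E^x[w(X_\delta)\Theta],\qquad\Theta:=\frac1\delta\int_0^\delta\frac{dZ_s}{g_s}.$$
Apply it to $w_j$ and to affine functions, and use that $r_j$ is orthogonal to the price increment. This gives
$$(Pw_j)'(x)-\gamma_j(x)=\mathbb E^x\Big[r_j\Big(\Theta-\frac{X_\delta-x}{\delta\sigma(x)^2}\Big)\Big].$$
The inner bracket equals
$$\frac1{\delta\sigma(x)}\int_0^\delta\Big(\frac{\sigma(x)}{g_s}-\frac{\sigma_s}{\sigma(x)}\Big)dZ_s.$$
Since $\sigma'$ and $\sigma\sigma''$ are bounded, the integrand has second moment at most $Cs$, uniformly in $x$. So the bracket has second moment at most $C/\sigma(x)^2$. Choosing $h_j=a_j^N$ and using $v_j\le C\delta\sigma^2_{t_{j-1}}$, we get $e_j(\Phi)\le C\delta(j-1)\mathbb E[r_j^2]$. This proves (5.9).

By (5.9), (5.2), and the triangle and Cauchy–Schwarz inequalities,
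$$\begin{aligned}\mathcal A_N(F)^{1/2}&\le\mathcal A_N(F-\Phi)^{1/2}+C\ell\,\mathcal R_N(F-\Phi)^{1/2}+C\ell\\&\le(1+C^2\delta)^{1/2}\,(\mathcal A_N+\mathcal R_N)(F-\Phi)^{1/2}+C\ell.\end{aligned}$$
Take the infimum over $\Phi$. Since $\Lambda_N^{\rm ss}\le\Lambda_N\le CN^{1/4}$, we obtain $\mathcal A_N(F)\le(\Lambda_N^{\rm ss})^2+o(1)$. Now (ii) follows from (5.2). $\square$

**Proof of Theorem 3.5 (iii).** Let $V(t,y,x)$ be the price of $F$ on $[T_m,T_{m+1}]$, so that $u_\alpha=\partial_{y_\alpha}V$ for $\alpha\le m$. By (5.3),
$$\big(\partial_t+\tfrac12\sigma^2\partial_x^2\big)\kappa^\alpha=-\sigma\sigma'\,\partial_{y_\alpha}\partial_x^2V.$$
If $\mathbf c=0$, then $\kappa^\alpha$ vanishes on $(T_m,T_{m+1})\times I^{m+1}$, by continuity and full support. So $\partial_x^2V$ does not depend on $y$. Conversely, suppose that this last property holds on every interval. Then $\kappa^\alpha$ is a bounded martingale on $[T_\alpha,1]$, because its definition shows that it is continuous at the fixings. Since $\kappa_1^\alpha=0$, we get $\mathbf c=0$.

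Let $V^m(y_1,\dots,y_m)$ be the price at $T_m$. The function $\partial_x^2V$ is independent of $y$ on $(T_m,T_{m+1})$ exactly when $V^{m+1}$ is the sum of a function $\varphi(y_{m+1})$ and a function affine in $y_{m+1}$. Taking conditional expectations, this amounts to
$$V^{m+1}-V^m=\varphi(y_{m+1})-\mathbb E[\varphi(X_{T_{m+1}})|X_{T_m}=y_m]+h(y_1,\dots,y_m)(y_{m+1}-y_m).$$
If this holds for all $m$, summation shows that $f=V^n$ is semi-static. If $f$ is semi-static, backward induction shows that every $V^m$ is semi-static, and the identity holds for all $m$.

Finally, if $\mathbf c=0$ then $K=0$. By (5.4), $e_j\le C\delta$, and so $\Lambda_N$ is bounded. $\square$

### 5.6 The rate $N^{1/2}$

At this scale the relevant geometry is the Cameron–Martin one, as in Feyel & Üstünel [7]. For a cylinder function $\phi=\phi(X_{s_1},\dots,X_{s_p})$, let $\nabla_s\phi$ be the sum of its partial derivatives with $s_i\ge s$. In this section $\langle\cdot,\cdot\rangle$ is the scalar product of $L^2(ds)$.

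**Proof of Theorem 3.7.** Let $\mathbb K$ be the Hilbert space of pairs $(b_t,c_{s,t})_{s<t}$, predictable in $t$, with squared norm
$$\mathbb E\int_0^1\Big(b_t^2+\sigma_t^2\int_0^tc_{s,t}^2\,ds\Big)dt.$$
We write $c_t:=c_{\cdot,t}$, and we embed $\mathbb K$ isometrically in $\mathbb L^2(ds\otimes\mathbb P)$ by $(b,c)\mapsto b_s+\int_s^1c_{s,t}dX_t$. By (2.1), $\xi=(a,\gamma)+R$ with $R\perp\mathbb K$.

Let $\mathbb H\subset\mathbb K$ be the closed span of the pairs $1_{(\tau,\tau']}(t)\,(\phi,\nabla_s\phi)$, where $\phi$ is a $C_b^1$ cylinder function with dates in $[0,\tau]$. Define $\mathbb H_N$ in the same way, with all dates on the grid. For $\mathfrak h\in\mathfrak H_{\rm M}$, the corresponding element of $\mathbb H_N$ equals $\partial_k\mathfrak h$ for $s\in(t_{k-1},t_k]$. Hence
$$N^{-1/2}\Lambda_N={\rm dist}(\xi,\mathbb H_N),$$
and $\hat h^N$ is the first component of the projection of $\xi$ on $\mathbb H_N$.

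We have $\mathbb H_N\subset\mathbb H$. Rounding dates up to the grid approximates each generator of $\mathbb H$, by dominated convergence. So the projections on $\mathbb H_N$ converge strongly to the projection on $\mathbb H$. This gives both limits, with
$$\Lambda_\infty^2={\rm dist}(\xi,\mathbb H)^2=\int_0^1\mathbb E[R_s^2]ds+{\rm dist}\big((a,\gamma),\mathbb H\big)^2.\tag{5.10}$$

Suppose that $\Lambda_\infty=0$ for all payoffs. Letting $s\downarrow0$ in (2.1) shows that $\sum_if_i$ is the sum of an $\mathcal F_0$-measurable variable and a stochastic integral against $X$. For $\varphi\in C_c^\infty(\mathbb R^n)$, the payoff
$$f(y):=\int_{-\infty}^0\varphi(y_1+u,\dots,y_n+u)\,du$$
is admissible and satisfies $\sum_if_i=\varphi$. Such variables are dense in $\mathbb L^2(\mathcal F_1)$, so the model cannot be incomplete. $\square$

**Proof of Theorem 3.9.**

**Step 1.** We show that hedges may depend on the volatility at no cost. Let $G=\varphi(\langle X\rangle_{s_1},\dots,\langle X\rangle_{s_p})$, with $\varphi\in C_c^1$ and $s_i\le\tau$. Replace the quadratic variations by sums of squared increments along partitions of mesh at most $1/M$. This gives uniformly bounded $C_b^1$ cylinder functions $G^M$, which converge to $G$ in probability and satisfy $\int|\nabla_sG^M|^2ds\le C/M$. Hence $1_{(\tau,\tau']}\,G\,(\phi,\nabla\phi)\in\mathbb H$.

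The variables $G$ generate $\mathcal F_\tau^W$. Consequently, if $(b,c)\in\mathbb K$ is orthogonal to $\mathbb H$, then
$$\mathbb E\big[b_t\phi+\sigma_t^2\langle c_t,\nabla\phi\rangle\,\big|\,\mathcal F_t^W\big]=0\tag{5.11}$$
for every $C_b^1$ cylinder function $\phi$ and almost every $t$ beyond its dates.

If $|\rho|=1$, then $\mathcal F_t=\mathcal F_t^W$ and the conditioning disappears. Taking $\phi=1$ gives $b=0$. Taking $\phi=\arctan X_u$ for rational $u$ then gives $c=0$. So $\mathbb H=\mathbb K$, which proves (i).

**Step 2.** Let $|\rho|<1$, so that $(\mathcal F_t)$ is the filtration of $(W,B)$. Conditionally on $W$, we have $\nabla_s=\bar\sigma_s^{-1}D_s$, where $D$ is the Malliavin derivative with respect to $B$. Each path of $\bar\sigma$ is bounded away from $0$ and $\infty$. Thus, on functionals of $B|_{[0,t]}$, the operator $\nabla$ extends to a closed operator with domain $\mathbb D^{1,2}$, and $\nabla^*\nabla=\mathcal L$. A countable family of cylinder functions of $X$ with rational dates is a core. So, for almost every $(t,W)$, relation (5.11) holds for all $\phi\in\mathbb D^{1,2}$. By closedness, the projection of $(a,\gamma)$ on $\mathbb H$ has the form $(\hat h,\nabla\hat h)$.

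Next, $D_sF=\bar\sigma_s\xi_s$ is square integrable. Write $F=\mathbb E[F]+\int H_t\cdot d(W,B)_t$. The chaos expansion shows that $H_t$ is differentiable with respect to $B$, and that the integrand of $D_sF$ at a time $t>s$ is $D_sH_t$. Since $\theta_t=H_t\cdot(\rho,\bar\rho)/\sigma_t$, this yields $\gamma_{s,t}=\nabla_s\theta_t$.

Relation (5.11), applied to the residual of the projection, now reads
$$\mathbb E\big[(a_t-\hat h_t)\phi\,\big|\,\mathcal F_t^W\big]=\sigma_t^2\,\mathbb E\big[\langle\nabla(\hat h_t-\theta_t),\nabla\phi\rangle\,\big|\,\mathcal F_t^W\big].$$
This is the weak form of $(1+\sigma_t^2\mathcal L)(\hat h_t-\theta_t)=a_t-\theta_t$. Taking $\phi=\hat h_t-\theta_t$ shows that the last term of (5.10) equals $\int_0^1\mathbb E[(a_t-\theta_t)(a_t-\hat h_t)]dt$. This proves (ii).

**Step 3.** We construct martingale perturbations that do not depend on $N$. Let $\mathcal U$ be the space of $u\in\mathbb L^2(ds\otimes\mathbb P)$ for which there is a bounded variable $\pi$ with two properties:

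- $\pi$ is orthogonal to the stochastic integrals against $X$;
- $\mathbb E[\phi\pi]=\mathbb E\langle\nabla\phi,u\rangle$ for all $C^1$ cylinder functions $\phi$ with bounded gradient.

We claim that $\mathcal U^\perp\subset\mathbb H$.

Rotate $(W,B)$ into a Brownian motion $(Z,Z^\perp)$. Fix $\tau<\tau'$, and consider the elementary fields
$$\mathsf e_s:=G\,\varphi\Big(\int w_1dB,\dots,\int w_pdB\Big)\,\bar\sigma_sw_1(s).$$
Here $G$ is bounded and $\mathcal F_\tau^W$-measurable, $\varphi\in C_c^\infty$, and the $w_i$ are bounded deterministic functions supported in $[0,\tau]$. These fields are total among the square-integrable $\mathcal F_\tau$-measurable fields on $[0,\tau]$, and $\nabla^*\mathsf e$ is bounded. The space $\mathcal U$ contains the following two families.

- $u=\mathsf e\,\omega(Z^{\perp,i}_{\tau'}-Z^{\perp,i}_\tau)$, with $\omega$ bounded and odd. Here $\pi=(\nabla^*\mathsf e)\,\omega(Z^{\perp,i}_{\tau'}-Z^{\perp,i}_\tau)$ is a stochastic integral against $Z^{\perp,i}$.
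- $u=\mathsf e\,\nabla^*\mathsf e'-\mathsf e'\,\nabla^*\mathsf e$, where $\mathsf e'_s:=\omega(B_{\tau'}-B_\tau)\bar\sigma_s1_{(\tau,\tau']}(s)$ and $\omega\in C_c^\infty$. Here $\pi=0$, because $\mathsf e$ and $\mathsf e'$ involve increments of $B$ over disjoint intervals.

Write an element of $\mathcal U^\perp$ as
$$b_s+\int_s^1c_{s,t}\,dX_t+\int_s^1c^\perp_{s,t}\cdot dZ_t^\perp.$$
In the first family, let $\omega$ tend to the identity. This gives $\mathbb E\int_\tau^{\tau'}\langle c_t^\perp,\mathsf e\rangle dt=0$, and so $c^\perp=0$. In the second family, let $\omega$ tend to $1$. This gives
$$\mathbb E\int_\tau^{\tau'}\bar\sigma_t\big(\langle c_t,\mathsf e\rangle-b_t\nabla^*\mathsf e\big)dt=0.$$
Since $G$, $\tau$ and $\tau'$ are arbitrary, $c_t$ is the weak gradient of $b_t$ for almost every $(t,W)$. The weak and strong Gaussian Sobolev spaces coincide [5, Chapter 5], so $b_t\in\mathbb D^{1,2}$ and $c_t=\nabla b_t$. By the extension of (5.11) obtained in Step 2, $(b,c)$ is orthogonal to $\mathbb K\ominus\mathbb H$. This proves the claim.

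**Step 4.** We prove the lower bound in (iii). Let $\eta>0$. By Step 3, ${\rm dist}(\xi,\mathcal U^\perp)\ge\Lambda_\infty$. So there is $u\in\mathcal U$ of norm one with $\mathbb E\langle\xi,u\rangle\ge\Lambda_\infty-\eta$. Let $\pi$ be the associated variable. For small $\varepsilon$, $X$ is a martingale under $(1+\varepsilon\pi)\mathbb P$.

Apply Lemma 5.2 with $U_k:=\int_{t_{k-1}}^{t_k}u_s\,ds$, for which $\|U\|_{\mathbb L^2}\le N^{-1/2}$. The choice $\varepsilon=(1-o(1))r\sqrt N$ gives
$$\underline G_N^{\mathfrak H_{\rm M}}(r)\ge\mathbb E[F]+(\Lambda_\infty-\eta-o(1))\,r\sqrt N$$
as $r\sqrt N\to0$, uniformly in $N$.

**Step 5.** We prove the upper bound in (iii). Choose a finite combination of generators of $\mathbb H$ within distance $\Lambda_\infty+\eta$ of $\xi$. Rounding its dates gives hedges $\mathfrak h^N\in\mathfrak H_{\rm M}$ with
$$\limsup N^{-1/2}\|\nabla(F-\mathfrak h^N)\|_{\mathbb L^2(\mu)}\le\Lambda_\infty+\eta.$$
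The position $F-\mathfrak h^N$ is a fixed $C^1$ function, with gradient of linear growth, of the prices at a fixed number of dates. These dates converge as $N\to\infty$.

Under an optimal coupling with a law in the ball of radius $r$, each of these prices moves by at most $r\sqrt N$ in $\mathbb L^2$. The first-order term in Taylor's formula is at most $r\|\nabla(F-\mathfrak h^N)\|_{\mathbb L^2(\mu)}$, and the remainder is $o(r\sqrt N)$, uniformly over the ball. Hence
$$\overline G_N^{\mathfrak H_{\rm M}}(r)\le\mathbb E[F]+(\Lambda_\infty+\eta+o(1))\,r\sqrt N.$$
Since $\underline G_N^{\mathfrak H_{\rm M}}\le\overline G_N^{\mathfrak H_{\rm M}}$ and $\eta$ is arbitrary, (iii) follows. $\square$
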